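# Gaussian fluctuations in stable phases of the non-convex multispecies Curie–Weiss model: a sharp threshold at $N^{2/3}$ species

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Curie–Weiss model with $N$ spins in $[-1,1]$ divided into $K$ species, where $K$ may grow with $N$. The interaction matrix has arbitrary signature and bounded normalized operator norm. In place of a high-temperature condition, we assume that the mean-field functional decreases quadratically away from its maximizer, uniformly in $K$, either globally or on a set on which we condition. For species of equal size and $K\le cN^{2/3}$, we prove a Berry–Esseen bound of optimal order $\sqrt{K/N}$ for all linear statistics of the magnetization with non-degenerate variance. The centering solves an explicit equation of TAP type. The range is sharp: for each $\tau>0$, Gaussianity fails for some uniformly stable Ising models with $K\ge\tau N^{2/3}$. For bounded couplings the range extends to $K\le cN/\log N$, with centering at the Gibbs mean. We also treat unequal sizes and expand the partition function.

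## 1. Introduction

The fluctuations of the Curie–Weiss model were determined by Ellis and Newman [7]. Its multispecies version has been studied for a fixed number $K$ of species, mostly with a positive definite interaction matrix [9, 11, 14, 15]. Camilli, Mingione and Osabutey [3] removed the convexity assumption. They computed the limiting pressure for general priors. For Ising spins and fixed $K$, they also proved a central limit theorem (CLT) at a non-degenerate maximizer of the mean-field functional, conditionally if there are several maximizers.

Less is known when $K$ grows. Jalowy, Lammers and Löwe [12] treat a ferromagnetic ring of blocks. They prove a CLT for $K=o(N/\log^{5/2}N)$ at high temperature and for $K=o(\sqrt N/\log N)$ at low temperature. Deb and Mukherjee [5] study the total magnetization of approximately regular ferromagnets. Signed couplings, without any block structure, are treated at high temperature by Lee, Deb and Mukherjee [16] and by Fang, Xie and Zhao [8]. For equal blocks with interactions of order one, the mean-field condition of [16] reads $K=o(\sqrt N)$. High-dimensional Laplace expansions [13] also stop at this scale, where the dimension $K$ reaches the large parameter $N/K$.

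Here we determine how many species the CLT of [3] can accommodate. Its hypothesis has a natural uniform version, which we call *stability*: the normalized interaction is bounded in operator norm, and the functional decreases quadratically away from the maximizer. For stable models with equal species sizes and arbitrary non-degenerate priors on $[-1,1]$, we obtain the following picture for linear statistics with non-degenerate variance.

- For $K=o(\sqrt N)$ the CLT holds with centering at the maximizer. This centering can fail for larger $K$.
- For $K\le cN^{2/3}$ it holds with an explicit corrected centering and the optimal rate $\sqrt{K/N}$.
- For $K\ge\tau N^{2/3}$ it can fail under every centering and scaling.
- For bounded couplings, or under a Dobrushin-type condition at the maximizer only, it holds up to $K=cN/\log N$.

For fixed $K$, this extends both CLTs of [3] to general priors and gives the rate $N^{-1/2}$ around the finite-volume maximizer.

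The proof shifts the interaction by a multiple of the identity and then applies a Gaussian transform, a device borrowed from Bauerschmidt and Bodineau [2]. In our setting the resulting field need not be log-concave. Moreover, for $K\gg\sqrt N$ a bound on the Euclidean norm of the fluctuations does not prevent single species from changing phase. We exclude this by a Peierls-type large-field estimate, which is the main step.

Section 2 defines the model, Section 3 states the results and Section 4 proves them. Section 5 lists what remains open. Two auxiliary lemmas are proved in the appendices.

## 2. Model Description and Definitions

Split $\{1,\dots,N\}$ into sets $\Lambda_1,\dots,\Lambda_K$ of sizes $N_p$, and let $\alpha=\operatorname{diag}(\alpha_p)$ with $\alpha_p=N_p/N$. The spins in $\Lambda_p$ have prior $\rho_p$, a probability measure on $[-1,1]$ that is not a point mass. Let $m_N=(N_p^{-1}\sum_{i\in\Lambda_p}\sigma_i)_{p\le K}$. For a symmetric matrix $J$ and $h\in\mathbb R^K$, set
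$$H_N=-\frac N2(m_N,\alpha J\alpha\, m_N)-N(\alpha h,m_N).$$
The Gibbs measure is $\mathcal G_N$ and its expectation is $\omega_N$. We write $Z_N(U)$ for the integral of $e^{-H_N}\mathbf 1\{m_N\in U\}$ against the priors. All parameters may depend on $N$. Put
$$Q=\sqrt{N\alpha},\qquad A=\sqrt\alpha J\sqrt\alpha,\qquad n=\min_pN_p,\qquad s=\sum_p\frac1{N_p}.$$
For equal sizes, $n=N/K$, $s=K^2/N$ and $s/n=K^3/N^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Scalars are identified with multiples of the identity, and $\mathsf g$ denotes a standard Gaussian variable or vector.

Let $\ell_p(\theta)=\log\int e^{\theta\sigma}d\rho_p$, and let $I_p:\mathbb R\to[0,\infty]$ be its Legendre transform. The mean-field functional and the local field are
$$f(x)=\tfrac12(x,\alpha J\alpha x)+(\alpha h,x)-\sum_p\alpha_pI_p(x_p),\qquad \vartheta(x)=J\alpha x+h .$$

**Definition 2.1.** Let $0<\kappa\le1\le L$. A point $\mu$ with $f(\mu)>-\infty$ and a Borel set $U\subset\mathbb R^K$ form a *$(\kappa,L)$-stable phase* if $\|A\|\le L$, the set $U$ contains $\{x:|\sqrt\alpha(x-\mu)|\le\kappa\}$, and
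$$f(x)\le f(\mu)-\frac\kappa2\,|\sqrt\alpha(x-\mu)|^2\qquad\text{for all }x\in U.\tag{2.1}$$

The choice $U=\mathbb R^K$ corresponds to a unique global maximizer and involves no conditioning. Unless stated otherwise, the positive constants $c,C,c_0,c_1,c_2$ and those in $O(\cdot)$ depend only on $\kappa$ and $L$.

For a diagonal matrix $D$, define
$$\Gamma_D=A(1-DA)^{-1},\qquad \Sigma_D=(1-DA)^{-1}D .$$
Let $D(x)=\operatorname{diag}(\ell_p''(\vartheta_p(x)))$, and abbreviate $\Gamma(x)=\Gamma_{D(x)}$ and $\Sigma(x)=\Sigma_{D(x)}$. Write $D_0=D(\mu)=\operatorname{diag}(d_p)$ and $\gamma=\kappa/(8L^2)$. A diagonal matrix $D$ is *admissible* if $-\gamma\preceq D\preceq D_0+\gamma$. The quantity
$$\varepsilon=\frac1n+\sup_{D\text{ admissible}}\ \max_p\sum_l\frac{|(\Gamma_D)_{pl}|}{\sqrt{N_pN_l}}$$
measures the field that finite-size corrections of all the species can exert on a single one.

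**Lemma 2.2.** *In a stable phase the following hold.*

1. *We have $\mu_p=\ell_p'(\vartheta_p(\mu))$. For admissible $D$, $\|(1-DA)^{-1}\|\le4L/\kappa$, so $\Gamma_D$ and $\Sigma_D$ are bounded and Lipschitz in $D$. If also $D\succ0$, then $\Sigma_D\succ0$.*
2. *We always have $\varepsilon\le C\sqrt{s/n}$.*
3. *We have $\varepsilon\le C/n$ under either of these conditions:*
   - *(a) $\sum_l\alpha_lJ_{pl}^2\le L^2$ for all $p$;*
   - *(b) $\sum_l\alpha_l|J_{pl}|\le\min\{L,(1-\kappa)/d_p\}$ for all $p$.*

The proof is in Appendix A. Our general smallness condition is
$$\varepsilon\le c_0\qquad\text{and}\qquad s\le e^{c_0n}.\tag{C}$$

*Remark 2.1.* Stability does not require $f$ to be concave. Independent copies of a low-temperature Ising Curie–Weiss model in a non-zero field are stable, uniformly in $K$. One may then add to $A$ any symmetric $A'\preceq\kappa/2$ of bounded norm, adjusting $h$ to keep $\vartheta(\mu)$ fixed. By (4.2) below, the new model is stable with constant $\kappa/2$.

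## 3. Main Results

In Theorems 3.1–3.3, $(\mu,U)$ is a $(\kappa,L)$-stable phase and $c_0=c_0(\kappa,L)$ is sufficiently small.

### 3.1 Finite-size expansion of the pressure

**Theorem 3.1.** *Under (C),*
$$\Big|\log Z_N(U)-Nf(\mu)+\tfrac12\log\det(1-D_0A)\Big|\le Cs .$$

When $s\to0$, this gives the relative Gibbs weights of stable phases up to a factor $1+O(s)$.

### 3.2 Fluctuations of the magnetization

For a centering $x\in\mathbb R^K$, we consider the following estimate, required for every unit vector $u\in\mathbb R^K$:
$$\sup_{t\in\mathbb R}\Big|\mathcal G_N\Big((u,Q(m_N-x))\le t\ \Big|\ m_N\in U\Big)-\mathbb P(\varsigma\,\mathsf g\le t)\Big|\le\frac{C}{\varsigma^3\sqrt n},\qquad \varsigma^2=(u,\Sigma(x)u).\tag{3.1}$$

**Theorem 3.2.** *Under (C), there is a deterministic $\bar\mu$ such that (3.1) holds with $x=\bar\mu$. Moreover,*
$$\max_p|\bar\mu_p-\mu_p|+\|\Sigma(\bar\mu)-\Sigma(\mu)\|\le C\varepsilon,\qquad \big|Q\big(\bar\mu-\omega_N(m_N\,|\,m_N\in U)\big)\big|\le C\sqrt N e^{-cn}.$$

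In cases (a) and (b) of Lemma 2.2, the theorem applies as soon as $n\ge C\log(2N)$, and one may then center at the conditional mean. For equal sizes this is the range $K\le cN/\log N$. Our main result needs no assumption on $J$ beyond stability.

**Theorem 3.3.** *There are $c_1,c_2>0$ with the following property. Suppose $s\le c_1n$, which for equal sizes means $K^3\le c_1N^2$. Then (C) holds, and the system*
$$x_p=\ell_p'(\vartheta_p(x))+\frac{\ell_p'''(\vartheta_p(x))}{2N_p}\,\Gamma(x)_{pp},\qquad p\le K,\tag{3.2}$$
*has a unique solution $\hat\mu$ in the ball $|Q(x-\mu)|\le c_2\sqrt n$. The bound (3.1) holds with $x=\hat\mu$, and*
$$|Q(\hat\mu-\mu)|\le C\sqrt s,\qquad \|\Sigma(\hat\mu)-\Sigma(\mu)\|\le C\sqrt{s/n}.\tag{3.3}$$

The last term of (3.2) is an Onsager reaction term, as in [17, 18]. The rate $n^{-1/2}$ is optimal, because for Ising spins $\sqrt{N_p}\,(m_N)_p$ lies on a lattice of mesh $2/\sqrt{N_p}$. The range of $K$ is optimal as well.

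**Theorem 3.4.** *For every $\tau>0$ there are $\kappa,c,C,n_0>0$, depending only on $\tau$, such that the following holds. Let $n\ge n_0$, $N=Kn$ and $K^3\ge\tau N^2$. There is an Ising model with $K$ species of size $n$ and $\max_p|h_p|\le C$ such that:*

1. *it has a $(\kappa,4)$-stable phase $(\mu,\mathbb R^K)$ with $\Sigma(\mu)\succeq c$;*
2. *the magnetization of one species is at Kolmogorov distance at least $c$ from every Gaussian law.*

Thus, for equal sizes, the CLT holds for all uniformly stable sequences exactly when $K=o(N^{2/3})$.

*Remark 3.1 (centering at $\mu$).* If $s\to0$, then (3.3) allows us to replace $\hat\mu$ by $\mu$ in the limit. This condition is needed. Take Ising spins, so $\ell_p=\ell=\log\cosh$, with equal sizes, $A=-1$ and $h_p=1+\tanh1$. The model is $(1,1)$-stable and $\mu_p=\tanh 1$. The coordinates of $\hat\mu$ are equal by uniqueness, and (3.2) gives
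$$\hat\mu_p-\mu_p=\frac bn+O(n^{-2}),\qquad b=-\frac{\ell'''(1)}{2(1+\ell''(1))^2}>0.\tag{3.4}$$
In the direction $u=K^{-1/2}(1,\dots,1)$, the shift is $(b+o(1))\sqrt s$. A bias at this scale also appears in [5, Example 1.3].

*Remark 3.2 (fixed $K$).* Fix $K,J,h$ and the priors, and let $\alpha\to\alpha^\infty\succ0$. Suppose that the limiting functional $f_\infty$ has a unique maximizer $\mu^\infty$ on $\operatorname{cl}U$, interior to $U$ and with negative definite Hessian. Then $f\to f_\infty$ in $C^2$ near $\mu^\infty$. The convergence is also uniform on each compact set $\{\sum_pI_p\le M\}$, outside which both functions are very negative for large $M$. By upper semicontinuity, for large $N$ there is a maximizer $\mu\to\mu^\infty$ such that $(\mu,U)$ is stable with fixed constants. Since $s=O(1/N)$, (3.1) holds with $x=\mu$.

If $\sqrt N(\alpha-\alpha^\infty)\to\operatorname{diag}(\beta)$, the implicit function theorem applied to $\mu_p=\ell_p'(\vartheta_p(\mu))$ gives
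$$Q(\mu-\mu^\infty)\to\Sigma^\infty\sqrt{\alpha^\infty}\,J\operatorname{diag}(\mu^\infty)\beta,\qquad \Sigma^\infty=-\sqrt{\alpha^\infty}\,\nabla^2f_\infty(\mu^\infty)^{-1}\sqrt{\alpha^\infty}=\lim\Sigma(\mu).$$
For Ising spins this recovers [3, Theorems 3.2 and 3.3], whose covariance should be read with this minus sign.

## 4. Proofs

### 4.1 Reduction to a log-concave measure

In Sections 4.1–4.3 we assume (C). We decrease $c_0$ finitely many times, and the other constants do not depend on it. Since $\varepsilon\ge1/n$, we may take $n$ large. We often use $K\le N/n$, $s\le N/n^2$ and
$$\sum_pe^{-cN_p}\le Cs\,e^{-cn/2}\le Ce^{-cn/4}.\tag{4.1}$$

**The Gaussian transform.** Let $X=Q(m_N-\mu)$, and let $\mathbb P_0$ be the product of the normalized tilted priors $e^{\vartheta_p(\mu)\sigma}\rho_p(d\sigma)$. Under $\mathbb P_0$, each $X_p$ is a normalized sum of $N_p$ independent centered variables in $[-2,2]$. The Legendre transform of its log-moment generating function is
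$$V_p(\xi)=N_p\big[I_p(\mu_p+\xi/\sqrt{N_p})-I_p(\mu_p)\big]-\sqrt{N_p}\,\vartheta_p(\mu)\xi .$$
Write $V(\xi)=\sum_pV_p(\xi_p)$. Expanding the quadratic form around $\mu$ gives
$$Z_N(U)=e^{Nf(\mu)}\,\mathbb E_0\big[e^{(X,AX)/2};\,m_N\in U\big],\qquad N\big[f(\mu)-f(\mu+Q^{-1}\xi)\big]=V(\xi)-\tfrac12(\xi,A\xi).\tag{4.2}$$

Set $\lambda=1/\gamma$ and $B=A+\lambda$, so that $1\preceq B\preceq2\lambda$. Consider the measure
$$\mathcal M(d\sigma,dy)=\det(2\pi B)^{-1/2}\exp\Big(-\tfrac12(y,B^{-1}y)+(y,X)-\tfrac\lambda2|X|^2\Big)\,\mathbb P_0(d\sigma)\,dy .$$
Its $\sigma$-marginal is $e^{(X,AX)/2}\mathbb P_0$. Given $\sigma$, the field $y$ has the law of $BX+B^{1/2}\mathsf g$. The $y$-marginal has density $\det(2\pi B)^{-1/2}e^{-\Phi}$, where
$$\Phi(y)=\tfrac12(y,B^{-1}y)-\sum_p\psi_p(y_p),\qquad \psi_p(t)=\log\mathbb E_0\,e^{tX_p-\lambda X_p^2/2}.$$
Given $y$, the $X_p$ are independent, with log-moment generating functions $\psi_p(y_p+\cdot)-\psi_p(y_p)$.

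We apply Lemma B.1 to each species. Let $\theta=\theta_p(t)$ solve
$$\theta+\lambda\ell_p'(\theta)=\vartheta_p(\mu)+\lambda\mu_p+t/\sqrt{N_p},\tag{4.3}$$
and put $q_p=1+\lambda\ell_p''(\theta)$. The function $\varphi_p(t)=\max_\xi\{t\xi-\lambda\xi^2/2-V_p(\xi)\}$ has maximizer $\xi=\varphi_p'(t)$. It satisfies $\varphi_p(0)=\varphi_p'(0)=0$ and
$$\varphi_p'=\sqrt{N_p}\,(\ell_p'(\theta)-\mu_p),\qquad \varphi_p''=\frac{\ell_p''(\theta)}{q_p}\in[0,1],\qquad \varphi_p'''=\frac{\ell_p'''(\theta)}{\sqrt{N_p}\,q_p^3}.\tag{4.4}$$
By Lemma B.1 and Cauchy's estimates, on a strip $|\operatorname{Im}t|\le c\sqrt{N_p}$ we have, for $0\le k\le5$,
$$\big(\psi_p-\varphi_p+\tfrac12\log q_p\big)^{(k)}=O(N_p^{-1-k/2}),\qquad (\psi_p-\varphi_p)^{(k)}=O(N_p^{-k/2}),\tag{4.5}$$
and, for $1\le k\le 5$,
$$\psi_p^{(k)},\ \varphi_p^{(k)}=O(N_p^{1-k/2}).\tag{4.6}$$

For admissible $D\succeq0$, put $E_D=D(1+\lambda D)^{-1}$. Then $1-E_DB=(1+\lambda D)^{-1}(1-DA)$ and $B=(1+\lambda D)A+\lambda(1-DA)$. Hence
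$$(B^{-1}-E_D)^{-1}=(1+\lambda D)\Gamma_D(1+\lambda D)+\lambda(1+\lambda D),\qquad E_D+E_D(B^{-1}-E_D)^{-1}E_D=\Sigma_D.\tag{4.7}$$
Define $\Phi_0$ like $\Phi$, with $\varphi_p$ in place of $\psi_p$, and let $E_0=E_{D_0}$.

**Lemma 4.1.** *Let $a=\kappa/(16\lambda^2)$. Then $\Phi_0(y)\ge a|y|^2$ for $|y|\le\kappa\sqrt N$. In particular, $\nabla^2\Phi_0(0)=B^{-1}-E_0\succeq2a$.*

*Proof.* Let $\xi_p=\varphi_p'(y_p)$. Then $|\xi|\le|y|$, so $\mu+Q^{-1}\xi\in U$. By (4.2) and (2.1),
$$\Phi_0(y)=\tfrac12\big(y-B\xi,B^{-1}(y-B\xi)\big)+V(\xi)-\tfrac12(\xi,A\xi)\ge\frac{|y-B\xi|^2}{4\lambda}+\frac\kappa2|\xi|^2 .$$
Now use $|y|^2\le2|y-B\xi|^2+8\lambda^2|\xi|^2$. ∎

**Convexification.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<\eta\le\kappa/4$, let $\tilde\psi_p$ have the same value and slope at $0$ as $\psi_p$, and
$$\tilde\psi_p''(t)=\chi\big(t/(\eta\sqrt{N_p})\big)\,\psi_p''(t).$$
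Define $\tilde\varphi_p$ from $\varphi_p$ in the same way, and let $\tilde\Phi,\tilde\Phi_0$ be the corresponding potentials. They agree with $\Phi,\Phi_0$ on the box
$$\mathcal C=\{y:|y_p|\le\eta\sqrt{N_p}\text{ for all }p\}.$$
On the support of the cutoff, $|\theta_p(t)-\vartheta_p(\mu)|\le2\eta$. By (4.4), (4.5) and Lemma 4.1, we can therefore fix $\eta=\eta(\kappa,L)$ so that, for large $n$,
$$a\preceq\nabla^2\tilde\Phi\preceq1,\qquad a\preceq\nabla^2\tilde\Phi_0\preceq1,\qquad 0\le\tilde\varphi_p''\le\frac{d_p+\gamma}{1+\lambda(d_p+\gamma)}.\tag{4.8}$$
The modified functions satisfy (4.6) on $\mathbb R$. Integrating their second derivatives gives
$$\tilde\varphi_p\le\varphi_p,\qquad |\tilde\psi_p'-\tilde\varphi_p'|\le CN_p^{-1/2}.\tag{4.9}$$

Let $\Pi$ be the probability measure proportional to $e^{-\tilde\Phi}$, let $\bar y$ be its mean, and let $\tilde Z=\det(2\pi B)^{-1/2}\int e^{-\tilde\Phi}$. Since $\nabla^2\tilde\Phi\succeq a$, the Bakry–Émery theory [1] gives
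$$\operatorname{Var}_\Pi F\le\frac{\mathbb E_\Pi|\nabla F|^2}a,\qquad \Pi(|y_p-\bar y_p|>t)\le2e^{-at^2/2},\qquad \mathrm{KL}(\nu|\Pi)\le\frac1{2a}\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\Pi}\Big|^2.\tag{4.10}$$
These inequalities remain valid after conditioning on any set of coordinates.

For $S\subset\{1,\dots,K\}$ and $v\in\mathbb R^S$, let $\bar y(v)$ be the mean of $\Pi$ given $y_S=v$. Let $y^0(v)$ be the minimizer of $\tilde\Phi_0$ on $\{y_S=v\}$.

**Lemma 4.2.** *For all $S$ and $v$, the vector $\delta=B^{-1}(\bar y(v)-y^0(v))$ satisfies*
$$|\delta_p|+|(A\delta)_p|\le C\varepsilon\sqrt{N_p}\quad\text{for all }p,\qquad |\delta|\le C\sqrt s .$$

*Proof.* Let $p\notin S$. The conditional mean of $\partial_p\tilde\Phi$ vanishes, and the conditional variance of $y_p$ is at most $1/a$. Taylor's formula, (4.6) and (4.9) give
$$(B^{-1}\bar y(v))_p=\tilde\varphi_p'(\bar y_p(v))+O(N_p^{-1/2}).$$
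Also $(B^{-1}y^0(v))_p=\tilde\varphi_p'(y_p^0(v))$. Subtracting and using (4.8), we obtain
$$\delta_p=\frac{D_p}{1+\lambda D_p}(B\delta)_p+O(N_p^{-1/2})\qquad\text{for some }D_p\in[0,d_p+\gamma].$$
Since $B=A+\lambda$, this says that $\delta_p=D_p(A\delta)_p+r_p$ with $|r_p|\le CN_p^{-1/2}$.

For $p\in S$ we have $(B\delta)_p=0$. This is the same equation with $D_p=-\gamma$ and $r_p=0$. Thus $D=\operatorname{diag}(D_p)$ is admissible, $\delta=(1-DA)^{-1}r$ and $A\delta=\Gamma_Dr$. The claims follow from Lemma 2.2(1), the definition of $\varepsilon$ and $N_p^{-1/2}\le\varepsilon\sqrt{N_p}$. ∎

For $S=\emptyset$ we have $y^0=0$, so
$$|\bar y_p|\le C\varepsilon\sqrt{N_p}\le\tfrac12\eta\sqrt{N_p}.\tag{4.11}$$
Let $\tilde{\mathbb P}$ be the law of $(\sigma,y)$ obtained by drawing $y$ from $\Pi$ and then $\sigma$ from $\mathcal M(\cdot\,|\,y)$.

**Proposition 4.3.** *We have $\Pi(\mathcal C^c)\le Ce^{-cn}$. For every event $\mathcal E$,*
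$$\big|\tilde Z^{-1}\mathcal M(\mathcal E\cap\{m_N\in U\})-\tilde{\mathbb P}(\mathcal E)\big|\le Ce^{-cn}.$$

*Proof.* The first claim follows from (4.10), (4.11) and (4.1). On $\{y\in\mathcal C\}$ we have $\mathcal M=\tilde Z\,\tilde{\mathbb P}$. Put $R_N=\kappa\sqrt{aN}$. It suffices to bound by $Ce^{-cn}\tilde Z$ the $\mathcal M$-measure of each of
$$\mathcal E_1=\{y\in\mathcal C,\ m_N\notin U\},\qquad \mathcal E_2=\{m_N\in U,\ |y|>R_N\},\qquad \mathcal E_3=\{y\notin\mathcal C,\ |y|\le R_N\}.$$

**Step 1: the event $\mathcal E_1$.** Given $y\in\mathcal C$, the mean $\psi'(y)=(\psi_p'(y_p))_p$ of $X$ has norm at most $|y|+C\sqrt s\le\kappa\sqrt N/2$. Since $\psi_p''\le C$ on $\mathbb R$, the independent variables $X_p-\psi_p'(y_p)$ are uniformly sub-Gaussian. Hence $\mathbb E[e^{c|X-\psi'(y)|^2}\,|\,y]\le2^K$. As $m_N\notin U$ forces $|X|>\kappa\sqrt N$, we get $\mathcal M(\mathcal E_1)\le2^Ke^{-cN}\tilde Z$. This is enough because $K\le N/n$.

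**Step 2: the event $\mathcal E_2$.** On $\{m_N\in U\}$, the quantity $\frac12(X,AX)$ is bounded both by $V(X)-\frac\kappa2|X|^2$ and by $\frac L2|X|^2$. Averaging these bounds with weights $1-t_0$ and $t_0=\kappa/(2\kappa+2L)$ gives
$$\tfrac12(X,AX)+\tfrac\kappa4|X|^2\le(1-t_0)V(X).$$
Chernoff's bound gives $\mathbb P_0(V_p(X_p)>t)\le2e^{-t}$, so $\mathbb E_0e^{(1-t_0)V(X)}\le(2/t_0)^K$. Since $|BX+B^{1/2}\mathsf g|^2\le8\lambda^2|X|^2+4\lambda|\mathsf g|^2$, it follows that
$$\int_{\{m_N\in U\}}e^{a|y|^2/2}\,d\mathcal M\le C^K .$$
Thus $\mathcal M(\mathcal E_2)\le C^Ke^{-cN}$. Jensen's inequality and the convexity of $\tilde\psi_p$ give $\tilde Z\ge e^{\sum_p\psi_p(0)}\ge e^{-CK}$. We conclude as in Step 1.

**Step 3: the event $\mathcal E_3$.** For $S\ne\emptyset$, let $\mathcal E_{3,S}$ be the part of $\mathcal E_3$ on which $\{p:|y_p|>\eta\sqrt{N_p}\}=S$. Write $y=(v,w)$ with $v=y_S$, and define
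$$F(v)=-\log\int e^{-\tilde\Phi(v,w)}dw,\qquad F_0(v)=\tilde\Phi_0(y^0(v)),\qquad \langle v\rangle=\sum_{p\in S}\sqrt{N_p}\,|v_p| .$$
For $p\in S$, we have $\partial_p(F-F_0)=\delta_p-\tilde\psi_p'(v_p)+\tilde\varphi_p'(v_p)$, with $\delta$ as in Lemma 4.2. Since $F_0(0)=0$, that lemma and (4.9) give
$$|F(v)-F(0)-F_0(v)|\le C\varepsilon\langle v\rangle.\tag{4.12}$$
By (4.8),
$$\tfrac a2|y^0(v)|^2\le F_0(v)\le\tilde\Phi_0(v,0)\le\tfrac12|v|^2.\tag{4.13}$$
These two estimates imply
$$\int e^{-\tilde\Phi}\ge e^{-F(0)}\int e^{-|v|^2/2-\langle v\rangle}dv\ge e^{-F(0)}\prod_{p\in S}\frac c{\sqrt{N_p}}.\tag{4.14}$$

On $\mathcal E_{3,S}$, (4.5) and (4.9) give
$$\Phi(v,w)=\tilde\Phi(v,w)-\sum_{p\in S}(\psi_p-\tilde\psi_p)(v_p)\ge\tilde\Phi(v,w)-\sum_{p\in S}(\varphi_p-\tilde\varphi_p)(v_p)-C\varepsilon\langle v\rangle .$$
There we also have $|v|\le R_N$, so $|y^0(v)|\le\kappa\sqrt N$ by (4.13). Using $\tilde\varphi_p\le\varphi_p$ for $p\notin S$, and then Lemma 4.1, we get
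$$F_0(v)-\sum_{p\in S}(\varphi_p-\tilde\varphi_p)(v_p)\ge\Phi_0(y^0(v))\ge a|v|^2 .$$
Finally, $\langle v\rangle\le|v|^2/\eta$ on $\mathcal E_{3,S}$. By (4.12), the integral of $e^{-\Phi}$ over the section of $\mathcal E_{3,S}$ at $v$ is therefore at most $e^{-F(0)-a|v|^2/2}$, provided $c_0$ is small. Dividing by (4.14),
$$\frac{\mathcal M(\mathcal E_{3,S})}{\tilde Z}\le\prod_{p\in S}\Big(C\sqrt{N_p}\int_{|t|>\eta\sqrt{N_p}}e^{-at^2/2}dt\Big)\le\prod_{p\in S}Ce^{-cN_p}.$$
The sum over $S\neq\emptyset$ is at most $\exp(C\sum_pe^{-cN_p})-1$, and (4.1) completes the proof. ∎

### 4.2 Proof of Theorem 3.1

By (4.2) and Proposition 4.3, $\log Z_N(U)=Nf(\mu)+\log\tilde Z+O(e^{-cn})$, and $e^{-cn}\le Cs$.

Let $\nu$ be the centered Gaussian law with covariance $(B^{-1}-E_0)^{-1}\preceq 1/(2a)$. Put $W(y)=\sum_pW_p(y_p)$, where $W_p(t)=\tilde\psi_p(t)-\psi_p(0)-\varphi_p''(0)t^2/2$. Then
$$\log\tilde Z=\sum_p\psi_p(0)-\tfrac12\log\det(1-E_0B)+\log\mathbb E_\nu e^W .$$
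By (4.5) and $1-E_0B=(1+\lambda D_0)^{-1}(1-D_0A)$, the first two terms add up to $-\frac12\log\det(1-D_0A)+O(s)$. Taylor's formula, (4.5) and (4.6) give
$$|W_p(t)+W_p(-t)|\le\frac{C(t^2+t^4)}{N_p},\qquad |W_p'(t)|\le\frac{C(1+t^2)}{\sqrt{N_p}} .$$
Hence $\mathbb E_\nu W=O(s)$. By (4.10),
$$0\le\log\mathbb E_\nu e^W-\mathbb E_\nu W=\mathrm{KL}(\nu|\Pi)\le\frac1{2a}\mathbb E_\nu|\nabla W|^2\le Cs .$$
This proves the theorem. ∎

### 4.3 Proof of Theorem 3.2

Expectations now refer to $\tilde{\mathbb P}$. Put $z=y-\bar y$, $\bar E=\operatorname{diag}(\psi_p''(\bar y_p))$ and $\mathcal H=B^{-1}-\bar E$. By (4.11), $\psi_p$ and $\tilde\psi_p$ agree near $\bar y_p$, so $\mathcal H=\nabla^2\tilde\Phi(\bar y)$.

**Lemma 4.4.** *For every $v\in\mathbb R^K$, the $1$-Wasserstein distance between the law of $(v,z)$ and $\mathcal N(0,(v,\mathcal H^{-1}v))$ is at most $C|v|/\sqrt n$. Moreover,*
$$(B^{-1}\bar y)_p=\psi_p'(\bar y_p)+\tfrac12\psi_p'''(\bar y_p)(\mathcal H^{-1})_{pp}+O\big(n^{-1}N_p^{-1/2}\big).\tag{4.15}$$

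*Proof.* Let $\bar{\mathcal H}=\mathbb E\nabla^2\tilde\Phi$. Then $a\preceq\bar{\mathcal H}\preceq1$, and Taylor's formula gives $\|\bar{\mathcal H}-\mathcal H\|\le C/n$.

The vector $R=\nabla\tilde\Phi(y)-\bar{\mathcal H}z$ is centered. Its $p$-th coordinate depends only on $y_p$, with derivative $\mathbb E\tilde\psi_p''-\tilde\psi_p''(y_p)$. This derivative has mean zero and second moment $O(1/N_p)$. By (4.10), $\operatorname{Cov}(R)\preceq C/n$.

Let $v\neq0$ and $\omega^2=(v,\bar{\mathcal H}^{-1}v)$. For a $1$-Lipschitz function $F$, the Stein equation $\omega^2g'(t)-tg(t)=F(t)-\mathbb EF(\omega\mathsf g)$ has a solution with $|g|\le2$ and bounded derivative [4, Lemma 2.4]. Insert $z=\bar{\mathcal H}^{-1}(\nabla\tilde\Phi-R)$ and integrate by parts:
$$\mathbb EF((v,z))-\mathbb EF(\omega\mathsf g)=\mathbb E\big[(\bar{\mathcal H}^{-1}v,R)\,g((v,z))\big]=O(|v|/\sqrt n).$$
Replacing $\bar{\mathcal H}$ by $\mathcal H$ changes $\omega$ by $O(|v|/n)$. This proves the first claim.

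Integration by parts also gives $\operatorname{Cov}(\nabla\tilde\Phi)=\bar{\mathcal H}$ and $\operatorname{Cov}(\nabla\tilde\Phi,R)=\mathbb E\nabla R=0$. Hence $\bar{\mathcal H}\operatorname{Cov}(z)\bar{\mathcal H}=\bar{\mathcal H}+\operatorname{Cov}(R)$, and so
$$\mathbb Ez_p^2=(\mathcal H^{-1})_{pp}+O(1/n).$$
Likewise $\mathbb E[z_p^2\nabla\tilde\Phi]=0$. Since $\mathbb Ez_p^4\le C$ by (4.10), we get
$$\mathbb Ez_p^3=-\mathbb E[z_p^2(\bar{\mathcal H}^{-1}R)_p]=O(n^{-1/2}).$$
Now expand $(B^{-1}\bar y)_p=\mathbb E\tilde\psi_p'(y_p)$ to third order around $\bar y_p$. By (4.6), the error in (4.15) is $O(N_p^{-1/2}n^{-1}+N_p^{-1}n^{-1/2}+N_p^{-3/2})$, as required. ∎

**Step 1: the center and the covariance.** Define $\bar\mu=\mu+Q^{-1}B^{-1}\bar y$. Note that
$$Q(\vartheta(x)-\vartheta(x'))=AQ(x-x').\tag{4.16}$$
Lemma 4.2 with $S=\emptyset$ therefore gives
$$|\bar\mu_p-\mu_p|+|\vartheta_p(\bar\mu)-\vartheta_p(\mu)|\le C\varepsilon,\qquad |Q(\bar\mu-\mu)|\le C\sqrt s.\tag{4.17}$$
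Thus $D(\bar\mu)$ is admissible and $\|\Sigma(\bar\mu)-\Sigma(\mu)\|\le C\varepsilon$.

Next, $\mathbb EX=\mathbb E\psi'(y)$ and $Q(\bar\mu-\mu)=\mathbb E\tilde\psi'(y)$. The vectors $X$, $\psi'(y)$ and $\tilde\psi'(y)$ have norm $O(\sqrt N)$, and the last two agree on $\mathcal C$. Proposition 4.3 then gives the stated bound on the conditional mean.

Let $\theta_p=\theta_p(\bar y_p)$ and $\Delta_p=\bar\mu_p-\ell_p'(\theta_p)$. By (4.16), equation (4.3) reads $\theta_p-\vartheta_p(\bar\mu)=\lambda\Delta_p$. Substituting (4.4) and (4.5) into (4.15) yields
$$q_p\Delta_p=\frac{\ell_p'''(\theta_p)}{2N_p}\cdot\frac{(\mathcal H^{-1})_{pp}-\lambda q_p}{q_p^2}+O\Big(\frac1{nN_p}\Big).$$
In particular, $\Delta_p$ and $\theta_p-\vartheta_p(\bar\mu)$ are $O(1/N_p)$, so $\|\bar E-E_{D(\bar\mu)}\|\le C/n$. By (4.7), the second fraction above equals $\Gamma(\bar\mu)_{pp}+O(1/n)$, and
$$\|\bar E+\bar E\mathcal H^{-1}\bar E-\Sigma(\bar\mu)\|\le C/n.\tag{4.18}$$
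Since $\bar\mu_p-\ell_p'(\vartheta_p(\bar\mu))=q_p\Delta_p+O(\Delta_p^2)$, we also obtain
$$\bar\mu_p=\ell_p'(\vartheta_p(\bar\mu))+\frac{\ell_p'''(\vartheta_p(\bar\mu))}{2N_p}\Gamma(\bar\mu)_{pp}+O\Big(\frac1{nN_p}\Big).\tag{4.19}$$

**Step 2: the Berry–Esseen bound.** By Proposition 4.3, it suffices to prove (3.1) under $\tilde{\mathbb P}$. We have $\varsigma\le C$. We may assume $\varsigma^3\ge n^{-1/2}$, since otherwise the bound is trivial. Put
$$T(y)=\sum_pu_p\tilde\psi_p'(y_p),\qquad v(y)=\sum_pu_p^2\tilde\psi_p''(y_p),\qquad v_0=(u,\bar Eu).$$
By (4.18) and $\bar E\mathcal H^{-1}\bar E\preceq C\bar E$, we have $c\varsigma^2\le v_0\le C$.

For $y\in\mathcal C$ and real $|t|\le c\sqrt n$, conditional independence and the complex bound (4.6) give
$$\mathbb E\big[e^{it((u,X)-T(y))}\,\big|\,y\big]=\exp\big(-v(y)t^2/2+O(|t|^3/\sqrt n)\big).$$
For $|t|\le t_1:=c\,v(y)\sqrt n$, this differs from $e^{-v(y)t^2/2}$ by at most $C|t|^3n^{-1/2}e^{-v(y)t^2/4}$. Esseen's smoothing inequality [10, XVI.3] bounds the conditional Kolmogorov distance to $\mathcal N(0,v(y))$ by
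$$\frac C{\sqrt n}\int t^2e^{-v(y)t^2/4}dt+\frac C{t_1\sqrt{v(y)}}\le\frac C{v(y)^{3/2}\sqrt n}.$$

By (4.6) and (4.10), $\mathbb E|v(y)-v_0|\le C/\sqrt n$. So $|v(y)-v_0|\le v_0/2$ except with probability $C/(v_0\sqrt n)$. When this inequality holds, replacing $v(y)$ by $v_0$ costs $C|v(y)-v_0|/v_0$. Therefore $(u,X)$ is within $Cv_0^{-3/2}n^{-1/2}$ of $T(y)+\sqrt{v_0}\,\mathsf g$ in Kolmogorov distance, where $\mathsf g$ is independent of $y$.

We have $\mathbb ET=(u,Q(\bar\mu-\mu))$. By (4.10),
$$\operatorname{Var}\big(T-(\bar Eu,z)\big)\le\frac1a\sum_pu_p^2\,\mathbb E\big(\tilde\psi_p''(y_p)-\tilde\psi_p''(\bar y_p)\big)^2\le\frac Cn .$$
By Lemma 4.4, $T-\mathbb ET$ is within $C/\sqrt n$ of $\mathcal N(0,(u,\bar E\mathcal H^{-1}\bar Eu))$ in Wasserstein distance. The function $x\mapsto\mathbb P(x+\sqrt{v_0}\,\mathsf g\le t)$ is $v_0^{-1/2}$-Lipschitz. This proves (3.1) with Gaussian variance $(u,(\bar E+\bar E\mathcal H^{-1}\bar E)u)$. By (4.18), changing this variance to $\varsigma^2$ costs $C/(n\varsigma^2)$. ∎

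### 4.4 Proof of Theorem 3.3

For small $c_1$, condition (C) follows from Lemma 2.2(2). Use the coordinates $\xi=Q(x-\mu)$ on the ball $|\xi|\le c_2\sqrt n$. By (4.16),
$$\max_p|\vartheta_p(x)-\vartheta_p(x')|\le L|\xi-\xi'|/\sqrt n .$$
So for small $c_2$ the matrix $D(x)$ is admissible on the ball, and $\Gamma(x)$ and $\Sigma(x)$ are $Cn^{-1/2}$-Lipschitz functions of $\xi$.

The system (3.2) can be written as $\xi=(1-D_0A)^{-1}\mathcal R(\xi)$, where
$$\mathcal R_p(\xi)=\Big[\sqrt{N_p}\big(\ell_p'(\vartheta_p(x))-\mu_p\big)-d_p(A\xi)_p\Big]+\frac{\ell_p'''(\vartheta_p(x))\,\Gamma(x)_{pp}}{2\sqrt{N_p}} .$$
The vector in brackets vanishes at $0$. Its Jacobian is $(D(x)-D_0)A$, of norm at most $Cc_2$. The second vector has norm at most $C\sqrt s$ and Lipschitz constant at most $C\sqrt{s/n}$.

Choose $c_2$ small, and then $c_1$ small. The map $(1-D_0A)^{-1}\mathcal R$ is then a $\frac12$-contraction of the ball into itself. Its unique fixed point defines $\hat\mu$ and satisfies (3.3).

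By (4.17), $\bar\mu$ lies in the ball. By (4.19), it solves the fixed-point equation up to an error of norm $C\sqrt s/n$. Hence
$$|Q(\bar\mu-\hat\mu)|\le C\sqrt s/n\le Cn^{-1/2},\qquad \|\Sigma(\bar\mu)-\Sigma(\hat\mu)\|\le C/n .$$
As before we may assume $\varsigma^3\ge n^{-1/2}$. Replacing $\bar\mu$ by $\hat\mu$ in Theorem 3.2 then costs $C/(\varsigma\sqrt n)+C/(\varsigma^2n)$, which is within the bound (3.1). ∎

### 4.5 Proof of Theorem 3.4

We couple one species to about $n^2$ others, so that their biases (3.4) add up to a field of order one. This field cancels the external field that makes the maximizer of $f$ unique. Constants in this section depend on $\tau$.

The hypothesis says $K\ge\tau n^2$. Let $k=\lfloor\tau n^2/3\rfloor$ and $w_1=1+\tanh1$, and label the species $0,\dots,K-1$. Take $J=KA$, where the non-zero entries of $A$, and those of $h$ other than $h_0$, are
$$A_{00}=2,\qquad A_{0p}=A_{p0}=k^{-1/2}\quad(1\le p\le2k),$$
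$$A_{pp}=-1,\quad h_p=w_1\quad(1\le p\le k),\qquad h_p=-1\quad(k<p\le2k).$$
Then $\|A\|\le2+\sqrt2<4$.

Let $\ell=\log\cosh$, with Legendre transform $I$. Let $\phi$ and $\psi$ be the functions of Lemma B.1 for Ising spins, $\lambda=1$ and $M=n$. Put $e_n(w)=\psi(\sqrt nw)-n\phi(w)$. Since $\theta(w_1)=1$, that lemma and Cauchy's estimates give $e_n'(w_1)\to b>0$, with $b$ as in (3.4), and $|e_n''|\le C$. Choose
$$h_0=-\frac{\sqrt k}n\,e_n'(w_1)\longrightarrow-b\sqrt{\tau/3}.$$

Define
$$P(x)=x^2+k\,\phi(w_1+x/\sqrt k)+k\,\ell(-1+x/\sqrt k).$$
Since $\phi'(w_1)=\tanh1=-\ell'(-1)$, we have $P'(0)=0$. With $\beta=2+\phi''(w_1)+\ell''(1)>2$, it follows that
$$P(x)=P(0)+\beta x^2/2+O(k^{-1/2})\qquad\text{in }C^2([-1,1]).\tag{4.20}$$

**Step 1: stability.** For fixed $x_0$, the function $Kf$ is a sum of $1$-strongly concave functions of the individual coordinates $x_p$, $p\ge1$, because $I''\ge1$. The maximizers $x_p^*(x_0)$ are $k^{-1/2}$-Lipschitz for $p\le2k$ and vanish for $p>2k$. The maximal value is
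$$g_n(x_0)=P(x_0)+h_0x_0-I(x_0).$$
By (4.20), $g_n-P(0)$ differs by $o(1)$ in $C^2$ from $\beta x^2/2-b\sqrt{\tau/3}\,x-I(x)$. This is the Curie–Weiss functional in a non-zero field. It has a unique global maximizer, which is interior and non-degenerate [6, Chapter IV]. So for large $n$, $g_n$ has a maximizer $\mu_0$, bounded away from $\pm1$, with
$$g_n(\mu_0)-g_n(x_0)\ge c(x_0-\mu_0)^2 .$$

Put $\mu_p=x_p^*(\mu_0)$ and $Y=\sum_{p\ge1}(x_p-x_p^*(x_0))^2$. Then
$$Kf(\mu)-Kf(x)\ge c(x_0-\mu_0)^2+Y/2,\qquad |x-\mu|^2\le5(x_0-\mu_0)^2+2Y .$$
This gives (2.1) on $\mathbb R^K$, with $\kappa$ depending only on $\tau$. All the $d_p=1-\mu_p^2$ are bounded below, so $\Sigma(\mu)=(D_0^{-1}-A)^{-1}\succeq c$.

**Step 2: failure of Gaussianity.** Sum over all spins outside species $0$. A configuration of species $0$ with magnetization $x$ then has weight proportional to
$$\exp\big(nP(x)+nh_0x+k\,e_n(w_1+x/\sqrt k)\big).$$
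By the choice of $h_0$, the last two terms add up to $ke_n(w_1)+O(1)$. By (4.20) and $n/\sqrt k=O(1)$, the weight is proportional to $\exp(n\beta x^2/2+O(1))$.

So the law of species $0$ has a density bounded above and below with respect to the zero-field Curie–Weiss measure at inverse temperature $\beta>1$. Under the latter, the magnetization converges in law to $\frac12(\delta_{m_*}+\delta_{-m_*})$ for some $m_*>0$ [6, Chapter IV].

Consider the three consecutive intervals of length $m_*$ centered at $-m_*$, $0$ and $m_*$. In our model each outer interval has probability at least $c$, while the middle one has probability $o(1)$. A Gaussian law is unimodal, so it gives the middle interval at least as much mass as one of the outer two. Its Kolmogorov distance $d$ from our law therefore satisfies $o(1)+2d\ge c-2d$. Thus $d\ge c/5$ for large $n$. ∎

## 5. Conclusion

For uniformly stable phases with species of equal size, the CLT of [3] has two thresholds. The mean-field centering is valid in general exactly for $K=o(N^{1/2})$, and Gaussianity exactly for $K=o(N^{2/3})$. At the second threshold, accumulated finite-size corrections can create a phase coexistence that the mean-field functional does not detect.

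Several cases are not covered here. We do not know whether the condition $s\le e^{c_0n}$ can be removed from Theorem 3.2. Degenerate maximizers are excluded by (2.1). So are, as $K\to\infty$, coexisting phases separated only by a surface cost, such as those of the zero-field low-temperature ring in [12].

## Appendix A. Technical tools

*Proof of Lemma 2.2.* (1) The point $\mu$ is a local maximizer of a smooth function minus a convex one. Hence $\vartheta_p(\mu)\in\partial I_p(\mu_p)$, that is, $\mu_p=\ell_p'(\vartheta_p(\mu))$. So $I_p$ is smooth near $\mu_p$, with $I_p''(\mu_p)=1/d_p$, and (2.1) gives $D_0^{-1}-A\succeq\kappa$.

For diagonal $D$ with $0\prec D\preceq D_0$, it follows that $0\prec\Sigma_D=(D^{-1}-A)^{-1}\preceq1/\kappa$. Thus $(1-DA)^{-1}=1+\Sigma_DA$ has norm at most $2L/\kappa$. Every admissible matrix is within $2\gamma$ of such a $D$, and $2\gamma L\cdot2L/\kappa=1/2$. A Neumann series gives the bound $4L/\kappa$, and the resolvent identity gives the Lipschitz property. If $D\succ0$ is admissible, then $D^{-1}-A$ stays invertible along the segment from $D_0$ to $D$, so it stays positive definite.

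(2) The $p$-th row of $\Gamma_D$ has norm at most $C|Ae_p|$, where $e_p$ is the $p$-th basis vector. By Cauchy–Schwarz,
$$\sum_l\frac{|(\Gamma_D)_{pl}|}{\sqrt{N_pN_l}}\le C|Ae_p|\sqrt{s/N_p}.\tag{A.1}$$
Now use $|Ae_p|\le L$ and $s\ge1/n$.

(3) In case (a), $|Ae_p|^2\le L^2N_p/N$, so (A.1) is at most $C\sqrt{s/N}\le C/n$. In case (b), the absolute row sums of $DJ\alpha$ are at most $1-\kappa+\gamma L\le1-\kappa/2$. Those of $Q^{-1}\Gamma_DQ=J\alpha(1-DJ\alpha)^{-1}$ are then at most $2L/\kappa$. Finally,
$$|(\Gamma_D)_{pl}|/\sqrt{N_pN_l}=|(Q^{-1}\Gamma_DQ)_{pl}|/N_l ,$$
which gives the claim. ∎

## Appendix B. Approximation lemma

Let $\lambda\ge1$, and let $\rho$ be a probability measure on $[-2,2]$ with log-moment generating function $\ell$ and Legendre transform $I$. For real $w$, let $\theta=\theta(w)$ solve $\theta+\lambda\ell'(\theta)=w$. By Legendre duality,
$$\phi(w):=\max_x\{wx-\lambda x^2/2-I(x)\}=\ell(\theta)+\tfrac\lambda2\ell'(\theta)^2,$$
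and the maximum is attained at $x=\ell'(\theta)=\phi'(w)$. Let $X=M^{-1/2}\sum_{i\le M}\sigma_i$ with $\sigma_i$ independent of law $\rho$, and let $\psi(t)=\log\mathbb Ee^{tX-\lambda X^2/2}$.

**Lemma B.1.** *There are $c,C>0$, depending only on $\lambda$, such that the following holds for $M\ge C$. The functions $\theta(w)$, $\phi(w)$ and $\psi(\sqrt Mw)$ extend holomorphically to $|\operatorname{Im}w|<c$. On this strip, $|\phi'|\le C$, $|\log(1+\lambda\ell''(\theta))|\le C$, and*
$$\Big|\psi(\sqrt Mw)-M\phi(w)+\tfrac12\log\big(1+\lambda\ell''(\theta(w))\big)\Big|\le\frac CM .$$

*Proof.* For $|\operatorname{Im}\theta|\le\frac12$,
$$\operatorname{Re}\int e^{\theta\sigma}d\rho\ge\cos(2\operatorname{Im}\theta)\,e^{\ell(\operatorname{Re}\theta)}\ge\tfrac12e^{\ell(\operatorname{Re}\theta)}.\tag{B.1}$$
So $\ell$ is holomorphic on this strip, and each of its derivatives of positive order is bounded by an absolute constant. On the real axis $\ell'$ is real and $\ell''\ge0$. Hence
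$$|\operatorname{Im}\ell'(\theta)|\le C|\operatorname{Im}\theta|,\qquad \operatorname{Re}\ell''(\theta)\ge-C|\operatorname{Im}\theta|.\tag{B.2}$$

Fix a small $\delta=\delta(\lambda)$. On $|\operatorname{Im}\theta|<\delta^2$, the map $\theta\mapsto\theta+\lambda\ell'(\theta)$ has a derivative with real part at least $\frac12$. It is therefore injective and shrinks distances by at most a factor $2$. It maps $\mathbb R$ onto $\mathbb R$, so its inverse is holomorphic on $|\operatorname{Im}w|<\delta^2/2$. This extends $\theta$ and $\phi$, and gives the first two bounds.

For such $w$ and $\theta=\theta(w)$,
$$\sqrt MwX-\tfrac\lambda2X^2=\sqrt M\theta X+\tfrac\lambda2M\ell'(\theta)^2-\tfrac\lambda2\big(X-\sqrt M\ell'(\theta)\big)^2 .$$
The identity $e^{-\lambda z^2/2}=\mathbb Ee^{i\sqrt\lambda\,\mathsf gz}$ holds for complex $z$. It gives
$$\mathbb Ee^{\sqrt MwX-\lambda X^2/2}=e^{M\phi(w)}\,\mathbb E\,\zeta\big(\mathsf g\sqrt{\lambda/M}\big)^M,\qquad \zeta(t)=e^{-\ell(\theta)-it\ell'(\theta)}\int e^{(\theta+it)\sigma}d\rho.\tag{B.3}$$

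For real $|t|\le\delta$, we have $\log\zeta(t)=-t^2\int_0^1(1-r)\ell''(\theta+irt)\,dr$. Its real part is at most $C\delta t^2$ by (B.2). For $|t|>\delta$, (B.1) and (B.2) give
$$|\zeta(t)|\le e^{C\delta^2|t|}/\cos(2\delta^2)\le e^{C\delta t^2}.$$
These constants are absolute. So for small $\delta$, the integrand $\zeta^M$ in (B.3) is bounded in modulus by $e^{\mathsf g^2/8}$. The same holds for $e^{z_0}$, where $z_0=-\lambda\ell''(\theta)\mathsf g^2/2$. The event $|\mathsf g|\sqrt{\lambda/M}>\delta$ thus contributes $O(e^{-cM})$ to the expectation of either.

Off this event, $M\log\zeta=z_0+z_1$, with
$$z_1=-\frac{i\lambda^{3/2}\ell'''(\theta)}{6\sqrt M}\,\mathsf g^3+O(\mathsf g^4/M),\qquad |z_1|\le C|\mathsf g|^3/\sqrt M .$$
We use $|e^{z_0+z_1}-e^{z_0}(1+z_1)|\le|z_1|^2\max(|e^{z_0}|,|e^{z_0+z_1}|)$. The cubic term is odd in $\mathsf g$ and integrates to zero. Therefore
$$\mathbb E\zeta^M=\mathbb Ee^{z_0}+O(1/M)=(1+\lambda\ell''(\theta))^{-1/2}\big(1+O(1/M)\big).$$
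For large $M$ this does not vanish, and taking logarithms in (B.3) completes the proof. ∎
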